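# A cube-root barrier for comparison-based collaborative filtering with tree-ordered tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, players learn their preferences by making probes and sharing the results. With binary grades, players whose tastes are similar can divide the work almost as well as players whose tastes are identical. We show that this fails for comparison probes when tastes are partial orders, even orders that a single player learns as cheaply as a total order.

Consider $n$ players and $n$ objects, and let each taste be the ancestor order of a binary tree. The height bound is polylogarithmic and at least a sufficiently large multiple of $\log n$. Suppose that a constant fraction of the players is within distance $D$ of a given player. For $D=0$, polylogarithmically many probes per player reconstruct his taste. For $D=n\lceil\log n\rceil$, reconstruction with $O(D)$ errors requires $\Omega(n^{2/3}/\log n)$ probes per player, even if all players are similar. Thus $n$ collaborators save only a factor of about $n^{1/3}$. The exponent is tight: with unrestricted local computation, $n^{2/3}\,\mathrm{polylog}\,n$ probes suffice for every $D$.

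*Keywords:* Collaborative filtering, Partial orders, Probe complexity, Lower bounds

## 1. Introduction

A recommendation system is useful to the extent that one user's effort can replace another's. The interactive model measures this directly. There are $n$ players and $m$ objects. A player discovers one entry of his *taste* by making a *probe*, and the result is posted on a public billboard. A player is $(\alpha,D)$-*popular* if at least $\alpha n$ players have tastes that differ from his in at most $D$ entries. The task is to reconstruct the taste of each such player with $O(D)$ errors, using few probes per player.

When a taste assigns a binary grade to each object, disagreement is nearly free. For $m=n$, a polylogarithmic multiple of $1/\alpha$ probes suffices whatever the value of $D$ [10].

Carmel and Patt-Shamir [6] introduced the version in which a probe compares two objects. For total orders and $m=n$, their algorithms use polylogarithmically many probes when $D=0$ and $\alpha$ is constant, and pay a further factor of about $D^2$ when $D>0$. They also treat disjoint unions of chains, called categories, and they ask what happens for other partial orders.

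Transitivity alone cannot give a small bound, since every bipartite graph is a partial order. The interesting classes are those that one player can learn with about $m\log m$ probes. A basic example is the class of *hierarchies*: there is a best object, and the others are divided into at most two mutually incomparable parts, each again a hierarchy. Given the situation for binary grades, one might expect similar players to divide this cost evenly. We show that they cannot, and for shallow hierarchies we determine how much they can save.

**Our contribution.** Let $h$ bound the height of the hierarchies. The following statements are for $m=n$.

- The polylogarithmic guarantee for identical tastes extends to shallow hierarchies. For $D=0$, $O(h\log n/\alpha)$ probes suffice (Theorem 3.2).
- Our main result is that it does not extend to similar tastes. Let $D=n\lceil\log n\rceil$, $h\ge600K\lceil\log n\rceil$, $K\le n^{1/4}$ and $\alpha n\ge\lceil\log n\rceil^3$. Then reconstruction with $KD$ errors requires
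$$\Omega\left(\frac{n^{2/3}}{K\alpha^{1/3}\log n}\right)$$
probes (Corollary 4.4). In particular, hierarchies admit no bound of the form $D^{2/3-\varepsilon}\,\mathrm{polylog}\,n$, even for $\alpha=1$. Theorem 4.3 covers general $m$ and a range of smaller $D$.
- The exponent cannot be raised for polylogarithmic height and constant $\alpha$. For every $D$, we obtain $O(D)$ errors with $n^{2/3}(h\log n/\alpha)^{O(1)}$ probes (Theorem 5.4). This algorithm uses exponential local computation.

We also prove an $\Omega(t/\alpha)$ lower bound for $t$ disjoint categories, for $t$ between a constant and $n/(16\log n)$. It shows that the corresponding upper bound in [6] needs a correction (Section 6). We make no claim about the dependence on $D$ for total orders.

**Related work.** The interactive model goes back to Drineas et al. [8]. For binary grades, Awerbuch et al. [3] solved the case $D=0$, and Alon et al. [2] and Nisgav and Patt-Shamir [10] solved the general case. Azar et al. [4] reduce larger grade scales to the binary one. The lower bounds of [6] count the information in a taste and divide it among the players. For hierarchies with $m=n$ and $\alpha=1$, such counting gives no more than $\log n$.

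For a single learner, Daskalakis et al. [7] sort partial orders of bounded width. Wang and Honorio [11] reconstruct bounded-degree trees from ancestor queries, and Afshar et al. [1] do so with an optimal $O(m\log m)$ queries. Bressan et al. [5] and García-Soriano et al. [9] prove lower bounds for approximate clustering from pair queries. Our Lemma 4.1 is a variant of their bounds, which we prove for the distribution we need.

**Our techniques.** In the hard instance, all players agree on many short chains, but each arranges them under a private search tree. The chains account for most comparable pairs, so the players are similar. Yet the chains are expensive to find without a search tree.

A player with budget $B$ locates a useful node of his tree with probability about $B/n$. He can then settle at most $B^2$ pairs. About $n^2$ pairs must be settled, so $n\cdot(B/n)\cdot B^2\gtrsim n^2$, which gives $B\gtrsim n^{2/3}$. The matching algorithm has these lucky players discard incomparable pairs in bulk.

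We borrow from [2,3,6] the idea that everybody probes only where popular tastes disagree. Sampling to estimate subtree sizes is used in [1].

**Organization.** Section 2 gives definitions and tools. Section 3 treats identical tastes. Section 4 proves the lower bound, and Section 5 gives the matching algorithm. Section 6 treats disjoint categories, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Problem definition

**Instances.** We use the model of [6]. Let $P$ be the set of $n$ players and $O$ the set of $m$ objects. Player $p$ has a strict partial order $\succ_p$ on $O$. Probing $\{x,y\}$ tells him whether $x\succ_p y$, $y\succ_p x$, or neither. The last answer is written $\perp$.

**Distances and popularity.** The distance between two tastes is the number of unordered pairs on which their answers differ. A player is $(\alpha,D)$-popular if at least $\alpha n$ players are within distance $D$ of him. An output assigns an answer to every pair, and its errors are counted in the same way.

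**Algorithms.** An algorithm knows the parameters, is randomized, and sees all earlier probe results. Its *probe complexity* is the largest number of probes made by one player. Rounds and local computation are not charged. "W.h.p." means with probability $1-n^{-\Omega(1)}$. A probe bound that holds w.h.p. can be enforced by stopping the algorithm. Logarithms are to base 2, except for $\ln$.

### 2.2. The hierarchy model

A *hierarchy* is a rooted tree on $O$ in which every object has at most two children. We have $x\succ_p y$ when $x$ is a proper ancestor of $y$ in the tree of $p$. In the *height-$h$ model*, every player has a hierarchy with at most $h$ objects on any root-to-leaf path.

Let $T_p(u)$ be the subtree of $u$, including $u$. We count an object among its own ancestors. Two subtrees of one player are nested or disjoint, and for every $Z\subseteq O$,
$$\sum_{u\in O}|T_p(u)\cap Z|\le h|Z|. \tag{1}$$

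### 2.3. Tools

A *$\theta$-test* on a ground set $\Gamma$ samples each element independently with probability $\rho=\min\{1,c\ln(m+n)/\theta\}$, where $c$ is a large constant. A set $A\subseteq\Gamma$ *passes* if at least $\rho\theta/2$ of its elements are sampled, and *fails* otherwise. The Chernoff bound gives the following.

**Lemma 2.1.** *Fix $A$ before sampling. Except with probability $(m+n)^{-c/12}$, the set $A$ passes if $|A|\ge\theta$ and fails if $|A|\le\theta/4$.*

Our algorithms involve polynomially many tests and tested sets. We therefore assume in their analysis that all outcomes agree with Lemma 2.1. Likewise, we assume that each sample count we use is $O(\mu+\log(m+n))$, where $\mu$ is its expectation. These events hold together w.h.p.

We use one published algorithm.

**Theorem 2.2** (Nisgav and Patt-Shamir [10]). *Suppose that $n$ players have binary grades for $m'$ objects, and a probe reveals one grade. Given $\alpha$ and $D$, w.h.p. the grades of all $(\alpha,D)$-popular players can be reconstructed with $O(D)$ errors each, with probe complexity $O(\lceil m'/n\rceil\alpha^{-1}\log^3(m'+n))$.*

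## 3. Exact hierarchies: algorithm $\mathcal{EH}$

We begin with $D=0$, the baseline for the lower bound.

### 3.1. Description

A player working alone can use the following *solo procedure*. Its input is a union $F$ of at most two subtrees, initially $O$. It scans $F$ with a candidate, replacing the candidate whenever a preferred object appears. The final candidate is a root $r$ of $F$, and comparing $r$ with all of $F$ identifies its subtree. The procedure does the same for the other subtree, if there is one. It then recurses on each subtree with its root removed.

Algorithm $\mathcal{EH}$ maintains *classes* of players, starting from the single class $P$. Each class runs one copy of the solo procedure, for at most $4mh$ steps. To answer a comparison, the class runs an $\alpha n$-test on its members, and the sampled members probe the pair. An answer is *supported* if the set of members holding it passes.

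- If exactly one answer is supported, the class adopts it.
- If several are supported, all members probe the pair, and the class splits according to their answers.
- If none is supported, or the adopted answers fit no hierarchy, the class stops.

### 3.2. Analysis

**Lemma 3.1.** *The solo procedure reconstructs a hierarchy of height at most $h$ with at most $4mh$ probes.*

**Proof.** During a scan the candidate only moves up within one subtree, whose root is eventually scanned. This proves correctness. A call on $F$ uses at most $4|F|$ probes. The calls are on $O$ and on the sets $T_p(r)\setminus\{r\}$, whose sizes sum to at most $mh$ by (1). □

**Theorem 3.2.** *In the height-$h$ model, Algorithm $\mathcal{EH}$ w.h.p. reconstructs every $(\alpha,0)$-popular taste exactly. Its probe complexity is*
$$O\left(\left\lceil\frac{mh}{\alpha n}\right\rceil\log(m+n)+\frac1\alpha\right).$$

**Proof.** Players with the same taste are never separated. If there are at least $\alpha n$ of them, their answer is always supported, so their class follows their own solo execution.

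A supported answer is held by more than $\alpha n/4$ members. Hence every split shrinks a player's class by more than $\alpha n/4$, and he takes part in at most $4/\alpha$ splits. His other probes come from being sampled in at most $4mh$ tests. □

## 4. Approximate hierarchies: the lower bound

Fix an integer $K\ge1$, and put $\ell=\lceil\log m\rceil$ and $s=\lceil\alpha n\rceil$. Throughout this section we assume
$$h\ge600K\ell\qquad\text{and}\qquad 2^{22}K\ell^2\le D\le m\ell. \tag{2}$$

### 4.1. Description of the instance

Let $k=256K\ell$. Let $t=2^d$ be the largest power of two with $4kt\ell\le D$, and put $M=kt$. Then
$$t>\frac{D}{2048K\ell^2}\ge2^{11},\qquad M\le\frac m4,\qquad d\le\ell,\qquad KD<\frac{Mk}{32}. \tag{3}$$

Designate $M$ objects as *items* and $t-1$ others as *index objects*. One further object is the root of every taste. The remaining objects form a fixed balanced binary tree, which is one subtree of the root.

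Choose a *group* of $s$ players. Everyone else has a fixed balanced hierarchy. For the members of the group, the second subtree of the root is built from a common part and a private part.

**The common part.** Give each item $x$ an independent uniform label $\lambda(x)\in[t]$. The items with the same label form a chain, ordered by their names.

**The private part.** Take a complete binary tree with $t-1$ nodes. Each bottom node has two vacant child positions, giving $t$ *slots*. Each member independently chooses two uniform bijections. The first places the index objects at the nodes, and the second hangs the $t$ chains from the slots.

Call $\lambda$ *balanced* if each label occurs between $k/2$ and $2k$ times. In that case every taste has height at most $1+d+2k\le h$.

Two members can disagree only on an *index pair*, that is, a pair consisting of an index object and either an item or another index object. Each member has at most $(M+t)d$ comparable index pairs. Their distance is therefore at most $2(M+t)d\le4M\ell\le D$. So every member is $(\alpha,D)$-popular.

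### 4.2. Analysis

We first consider a learner who sees $\lambda$ only through *equality queries* "is $\lambda(x)=\lambda(y)$?". Let $E$ be the set of item pairs with equal labels.

**Lemma 4.1.** *Let $t\ge2^{11}$ and $k=M/t\ge16\log t$, and let $\lambda$ be uniform in $[t]^M$. Then $\lambda$ is balanced with probability at least $1-2/t$. If a randomized procedure makes at most $Mt/128$ equality queries in expectation and outputs a set $\widehat E$ of pairs, then*
$$\Pr\left[\lambda\text{ is balanced and }|\widehat E\,\triangle\,E|\le Mk/32\right]<\frac14 .$$

**Proof.** By the Chernoff bound, $\lambda$ is unbalanced with probability at most $t(e^{-k/8}+e^{-k/3})\le2/t$.

Call an item *hidden* as long as it has appeared in fewer than $t/2$ queries, all answered negatively. Condition on the coins, the answers so far, and the labels of all items other than a hidden item $x$. Then $\lambda(x)$ is uniform on more than $t/2$ values. Consequently, given the coins and answers, any pair with a hidden endpoint belongs to $E$ with probability at most $2/t$.

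Let $Q$ be the expected number of queries. In expectation, at most $2Q/t$ queries with a hidden endpoint are answered positively, and each exposes at most two items. In expectation, at most $4Q/t$ items appear in $t/2$ or more queries. The expected number of items that are not hidden at the end is thus at most $8Q/t\le M/16$. With probability at least $7/8$, at least $M/2$ items remain hidden.

On the event in the statement, $|E|\le Mk$ and hence $|\widehat E|\le2Mk$. We may therefore replace any larger output by the empty set. Let $V$ count the pairs of $\widehat E\cap E$ with a hidden endpoint. Then $\mathbb E[V]\le4Mk/t$.

If $\lambda$ is balanced and at least $M/2$ items are hidden, the number of pairs in $E$ with a hidden endpoint is at least
$$\frac12\cdot\frac M2\left(\frac k2-1\right)\ge\frac{Mk}{16}.$$
The event in the statement then forces $V\ge Mk/32$. By Markov's inequality this has probability at most $128/t\le1/16$. The total probability is at most $1/8+1/16$. □

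Next we show that the private trees add little to the power of equality queries. Some care is needed, because even the answer $\perp$ on an index pair carries information about $\lambda$.

**Lemma 4.2.** *Consider an algorithm with probe complexity $B\le t/(8d)$. For every $\lambda$, its execution on the instance above can be simulated, with exactly the correct distribution, using in expectation at most*
$$sB+\frac{4sB^3d}{t}$$
*equality queries.*

**Proof.** Fix the algorithm's coins and process the probes one at a time. A member's probe of two items is answered with one equality query. This costs at most $sB$ queries in all. Every other probe has a known answer, except for a member's probe of an index pair.

Given $\lambda$ and the transcript, the private parts remain independent. Each is uniform among those consistent with its owner's answers on index pairs. Let $\mu$ be the resulting distribution of the answer to the next index probe of a member $p$. We use two properties of $\mu$.

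First, $\mu$ can be computed from $p$'s index probes, their earlier answers, and the equalities among the labels of the items in those probes, including the new probe. This is because distinct labels are sent to uniformly random distinct slots.

Second, if all of $p$'s earlier index probes returned $\perp$, then
$$1-\mu(\perp)\le\eta,\qquad\text{where }\eta=8d/t. \tag{4}$$
Indeed, given $\lambda$ alone, a fixed index object is above a fixed item with probability $d/(t-1)$. Two fixed index objects are comparable with probability at most $2(d-1)/(t-2)$. Both are at most $4d/t$. By the union bound, the event that the at most $B$ earlier pairs are all incomparable has probability at least $1-4dB/t\ge1/2$. Conditioning on it gives (4).

The simulator initially marks all members as *ordinary*. When an ordinary member probes an index pair, it tosses a coin that shows heads with probability $\eta$.

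- On tails, it answers $\perp$ and makes no query.
- On heads, it marks the member *lucky*. It queries all pairs of items occurring in his index probes and computes $\mu$. It returns each answer $a\ne\perp$ with probability $\mu(a)/\eta$, and returns $\perp$ otherwise.

An ordinary member has seen only $\perp$ on index pairs, so (4) makes these probabilities valid. For each later index probe of a lucky member, the simulator queries the new item, if any, against his earlier ones. It then computes $\mu$ and samples from it.

Conditioned on $\lambda$, the transcript and the marks, the next answer has distribution $\mu$ in either case. The simulation is therefore exact. The expected number of lucky members is at most $sB\eta$. Each has at most $B$ items in his index probes, and so costs at most $B^2/2$ queries. □

**Theorem 4.3.** *Assume (2). Suppose that on every instance of the height-$h$ model, an algorithm gives each $(\alpha,D)$-popular player an output with at most $KD$ errors, with probability at least $1/2$. Then its probe complexity $B$ satisfies*
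$$B\ge\min\left\{\frac{t}{8\ell},\ \frac{t^2}{s},\ \frac{t}{(4s)^{1/3}}\right\},\qquad\text{where }t>\frac{D}{2048K\ell^2}\text{ and }s=\lceil\alpha n\rceil .$$

**Proof.** We may assume $B\le t/(8\ell)\le t/(8d)$. Simulate the algorithm by Lemma 4.2, enforcing the budget $B$ also when $\lambda$ is unbalanced. Let $\widehat E$ consist of the item pairs declared comparable in the output of a fixed member.

With probability at least $(1-2/t)/2>1/4$, the labeling is balanced and this output has at most $KD$ errors. By (3), we then have $|\widehat E\triangle E|<Mk/32$. Lemma 4.1 now gives
$$sB+\frac{4sB^3d}{t}>\frac{Mt}{128}=2K\ell t^2 .$$
One of the two terms on the left exceeds $K\ell t^2$. If it is the first, then $B>t^2/s$. If it is the second, then $B^3>t^3/(4s)$, since $d\le\ell$. □

**Corollary 4.4.** *Let $m=n$ be large, $D=n\ell$, $K\le n^{1/4}$, $h\ge600K\ell$ and $\alpha n\ge\ell^3$. Reconstruction with $KD$ errors requires probe complexity $\Omega\big(n^{2/3}/(K\alpha^{1/3}\log n)\big)$.*

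**Proof.** Here $t=\Theta(n/(K\ell))$. Since $s\ge\ell^3$ and $t\ge s^{2/3}$, the minimum in Theorem 4.3 is $\Omega(t/s^{1/3})$. □

The bound holds for $\alpha=1$, so the difficulty does not lie in finding whom to collaborate with.

## 5. Approximate hierarchies: algorithm $\mathcal{AH}$

In this section $m=n$ and $D\ge1$. Put
$$\Lambda=\lceil200h\ln n/\alpha\rceil,\qquad R=\Lambda^{12},\qquad b=\lfloor n^{1/3}/(4R)\rfloor .$$
The notation $\widetilde O$ hides fixed powers of $\Lambda$. If $b=0$, then $n=\widetilde O(1)$ and the solo procedure suffices, so assume $b\ge1$. An object $u$ is *big for $p$* if $|T_p(u)|\ge b$.

### 5.1. Description

The algorithm finds a set $U$ of $\widetilde O(n^{5/3})$ pairs that contains all but $O(D)$ of the comparable pairs of every popular player. It then applies Theorem 2.2 to $U$. See Algorithm 5.1.

**Big objects.** For each player $p$ and object $u$, fix the coins of a $b$-test on $O$, to be applied to $T_p(u)$. For each $u$, apply an $(\alpha n/10)$-test on $P$ to the set of players $p$ for whom $T_p(u)$ passes. Only the sampled players carry out their $b$-tests. Let $Y$ be the set of objects $u$ for which this set of players passes.

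The *signature* of $z$ for $p$ is $\mathrm{sig}_p(z)=\{u\in Y:z\in T_p(u)\}$. Player $p$ can compute it with $|Y|$ probes.

**Cells.** For each of a few random *leaders* $j$, lines 4–10 remove players who often disagree with $j$. When the loop ends, most objects are *settled*, with an agreed signature $\mathrm{sig}(z)$. For $u\in Y$, define:

- $S(u)$, the set of settled objects $z$ with $u\in\mathrm{sig}(z)$;
- $F(u)$, the set of objects $z$ for which some player sampled in the last execution of line 6 found $u\in\mathrm{sig}_p(z)$.

Let $Y^*=\{u\in Y:|S(u)|\ge2b\}$. If $z$ is settled and $\mathrm{sig}(z)$ meets $Y^*$, assign $z$ to the $u\in\mathrm{sig}(z)\cap Y^*$ with the smallest $|S(u)|$, breaking ties by name. The objects assigned to $u$ form the *cell* of $u$. A cell is *small* if it has at most $8b$ objects. Let $X$ be the set of objects that lie in no small cell.

**Algorithm 5.1** $\mathcal{AH}(\alpha,D,h)$

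```
 1: Compute Y.
 2: Choose ⌈2 ln n / α⌉ leaders from P, independently and uniformly.
 3: for each leader j do
 4:    N ← P
 5:    loop
 6:       For each z, run an (αn/10)-test on N. The sampled players
          compute sig_p(z).
 7:       If {p ∈ N : sig_p(z) ≠ A} fails for some A ⊆ Y, call z settled
          and set sig(z) ← A. Let W be the set of unsettled objects.
 8:       if |W| ≤ 1280 D/α then exit the loop
 9:       Run an (α|W|/80)-test on W. All players in N compute their
          signatures of the sampled objects.
10:       Remove p from N if {z ∈ W : sig_p(z) ≠ sig_j(z)} passes.
11:    Compute the cells, the sets F(u), and X.
12:    Let U_j consist of all pairs that meet Y, all pairs {z, z'} with
       z in the small cell of some u and z' ∈ F(u), and Thin(X).
13: Apply Theorem 2.2 to U = ∪ U_j. Output ⊥ on all other pairs.
```

**Procedure Thin.** If $|X|\le n^{5/6}$, the procedure returns all pairs in $X$. Otherwise it builds families $\mathcal Z_0=\{X\},\mathcal Z_1,\dots,\mathcal Z_I$, where $I$ is the least integer with $R^I\ge\sqrt n$. It returns all pairs contained in a set of $\mathcal Z_I$. Put
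$$q_i=\frac{|X|}{R^i},\qquad\tau_i=\frac{q_i}{4R},\qquad\sigma_i=\frac{q_i}{R\Lambda^{2i+4}}.$$
The family $\mathcal Z_i$ will have at most $(\Lambda^2R)^i$ sets, each of size at most $q_i$. For $i<I$, each $Z\in\mathcal Z_i$ is processed as follows.

1. For each $(p,u)\in P\times O$, fix the coins of a $\sigma_i$-test and a $4\tau_i$-test on $Z$. Call $(p,u)$ *admitted* if $T_p(u)\cap Z$ passes the first and fails the second. These tests are performed only when needed.
2. Divide $Z$ into at most $\lceil q_i/n^{2/3}\rceil$ pieces of size at most $\lceil n^{2/3}\rceil$. A *window* is a union of one or two pieces. Assign each pair in $Z$ to a window containing it.
3. For each window, run an $(\alpha n/4)$-test on $P\times O$. For each sampled $(p,u)$, player $p$ checks whether it is admitted. If so, he compares $u$ with every object in the window. A pair $\{x,y\}$ assigned to the window *survives* if the set of admitted $(p,u)$ with $x,y\in T_p(u)$ passes.
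4. By exhaustive search, find at most $\Lambda^2R$ subsets of $Z$, each of size at most $q_{i+1}$, such that every surviving pair lies in one of them. Add them to $\mathcal Z_{i+1}$.

### 5.2. Analysis

We start with Thin. Given $G\subseteq P$, call $(x,y)$ *$G$-local* if, for at least half of the players $p\in G$, we have $x\succ_p y$ and $x$ is not big for $p$.

**Lemma 5.1.** *W.h.p., Thin uses $\widetilde O(n^{2/3})$ probes per player and returns at most $n^{5/3}$ pairs. Moreover, for every $G$ with $|G|\ge\alpha n$ there is a set of at most $|X|/\Lambda^3$ exceptional objects, empty if $|X|\le n^{5/6}$, with the following property. Every $G$-local pair $(x,y)$ in $X$ with $y$ not exceptional is returned.*

**Proof.** Assume $|X|>n^{5/6}$, since otherwise the claim is immediate. Fix $i<I$ and $Z\in\mathcal Z_i$. The *weight* of a subtree is its number of objects in $Z$. By Lemma 2.1, $(p,u)$ is admitted whenever $T_p(u)$ has weight in $[\sigma_i,\tau_i]$, and only if its weight is in $(\sigma_i/4,4\tau_i)$.

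A *$\theta$-block* of $p$ is a maximal subtree of weight at most $\theta$. By (1), at most $hq_i/\theta$ subtrees have weight greater than $\theta$. Each block is the whole tree or is rooted at a child of the root of such a subtree. Thus $p$ has at most $2hR$ blocks for $\theta=4\tau_i=q_{i+1}$, and at most $8hR$ blocks for $\theta=\tau_i$.

*The cover exists.* A surviving pair lies in $T_p(u)$ for more than $\alpha n/16$ admitted $(p,u)$. Each player contributes at most $h$ of these. Hence more than $\alpha n/(16h)$ players have both objects in one $q_{i+1}$-block.

A sample of $\Lambda$ independent random players contains none of them with probability at most $n^{-3}$. So there are $\Lambda$ players whose $q_{i+1}$-blocks cover all surviving pairs. Intersecting these blocks with $Z$ gives at most $2hR\Lambda\le\Lambda^2R$ sets of the required size. Step 4 therefore succeeds, without having to know these players or their trees.

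*Size of the output.* The number of returned pairs is at most
$$(\Lambda^2R)^I(n/R^I)^2=n^2R^{-5I/6}\le n^{19/12}.$$

*Probes.* The number $\omega_i$ of windows at level $i$ is at most $(\Lambda^2R)^i(2+2n^{2/3}/R^{2i})$. Since $R=\Lambda^{12}$ and $R^i<\sqrt n$,
$$\omega_i\Lambda^{2i}\le2R^{4i/3}+2n^{2/3}(\Lambda^4/R)^i\le4n^{2/3}. \tag{5}$$
Each player occurs in $\widetilde O(1)$ sampled pairs $(p,u)$ per window. Checking admission costs $\widetilde O(q_i/\sigma_i)=\widetilde O(\Lambda^{2i})$ probes. By (5), these checks cost him $\widetilde O(n^{2/3})$ at this level.

For each $Z$, (1) shows that he has at most $4hq_i/\sigma_i=\widetilde O(\Lambda^{2i})$ admitted objects. Each is sampled with probability $\widetilde O(1/n)$ per window. By (5), the expected number of times that he scans a window is $\widetilde O(n^{-1/3})$, so w.h.p. he scans $\widetilde O(1)$ windows. Each scan costs $O(n^{2/3})$ probes. There are $I\le\ln n$ levels, which proves the probe bound.

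*Local pairs.* Call $y$ exceptional if there are $i<I$ and $Z\in\mathcal Z_i$ containing $y$ such that, for more than $|G|/4$ players in $G$, the object $y$ lies in a $\tau_i$-block of weight less than $\sigma_i$.

For one player, such blocks hold at most $8hR\sigma_i$ objects of $Z$. Hence $Z$ contributes at most $32hR\sigma_i$ exceptional objects. The total is at most
$$\sum_{i<I}(\Lambda^2R)^i\cdot32hR\sigma_i=\frac{32hI|X|}{\Lambda^4}\le\frac{|X|}{\Lambda^3}.$$

Let $(x,y)$ be $G$-local, with $y$ not exceptional and $x,y\in Z\in\mathcal Z_i$ for some $i<I$. Note that $\tau_i>n^{1/3}/(4R)\ge b$. For at least half of $G$, therefore, $x$ and $y$ lie in a common $\tau_i$-block. For at least $|G|/4\ge\alpha n/4$ players, this block also has weight at least $\sigma_i$, so its root is admitted. The pair survives and lies in a set of $\mathcal Z_{i+1}$. By induction it is returned. □

We now turn to Algorithm 5.1. For a leader $j$, let $G(j)$ be the set of players within distance $2D$ of $j$. One differing pair changes the ancestor sets of at most two objects. So
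$$\text{each }p\in G(j)\text{ has the same ancestor set as }j\text{ for all but }4D\text{ objects.} \tag{6}$$

**Lemma 5.2.** *W.h.p., the following hold.*

1. *$Y$ contains every object that is big for at least $\alpha n/10$ players, and $|Y|=\widetilde O(n^{2/3})$.*
2. *For every leader $j$, no member of $G(j)$ is removed from $N$.*
3. *Lines 1–12 use $\widetilde O(n^{2/3})$ probes per player, and $|U|=\widetilde O(n^{5/3})$.*

**Proof.** The first assertion about $Y$ follows from Lemma 2.1. If $u\in Y$, then $|T_p(u)|>b/4$ for more than $\alpha n/40$ players. By (1), each player has at most $4hn/b$ such objects. Hence $|Y|\le160hn/(\alpha b)$. To compute $Y$, each player performs $\widetilde O(1)$ tests, each costing $\widetilde O(n/b)$ probes.

In line 10, write $A_p$ for the tested set and $\theta=\alpha|W|/80$. For $p\in G(j)$, (6) gives $|A_p|\le4D\le\theta/4$, so $p$ is retained.

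Every unsettled $z$ belongs to $A_p$ for more than $\alpha n/40$ players in $N$. (Line 7 tests at most $n+1$ distinct sets for each $z$.) Thus $\sum_{p\in N}|A_p|>2n\theta$. The players with $|A_p|<\theta$ contribute at most $n\theta$. So more than $n\theta/|W|=\alpha n/80$ players have $|A_p|\ge\theta$, and they are removed. The loop therefore has $O(1/\alpha)$ iterations. In each of them, a player computes $\widetilde O(1)$ signatures.

Finally, each object is examined by $\widetilde O(1)$ players in line 6, and each signature has at most $h$ elements. Hence $\sum_u|F(u)|=\widetilde O(n)$, and the small cells contribute $\widetilde O(bn)$ pairs. Together with Lemma 5.1 and the bounds on $|Y|$ and on the number of leaders, this proves the last assertion. □

**Lemma 5.3.** *W.h.p., for every leader $j$ with $|G(j)|\ge\alpha n$, the set $U_j$ contains all but at most $21D$ of the pairs that are comparable for $j$.*

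**Proof.** Write $G=G(j)$. Since $G\subseteq N$, each settled $z$ satisfies $\mathrm{sig}_p(z)=\mathrm{sig}(z)$ for at least $9/10$ of $G$. We use the following consequence of Markov's inequality.

$(*)$ If each of at least $2b$ objects lies in $T_p(u)$ for at least $9/10$ of the players $p\in G$, then $u$ is big for at least $4/5$ of $G$.

In particular, every $u\in Y^*$ is big for at least $4/5$ of $G$.

*The set $X$ is small.* Call $z$ *good* if it is settled and at least $9/10$ of $G$ give it the same ancestor set as $j$ does. Call it *bad* otherwise. By (6) and line 8, the number of bad objects is at most
$$\beta=40D+1280D/\alpha\le1320D/\alpha .$$
For good $z$ we have $\mathrm{sig}(z)=\mathrm{sig}_j(z)$, because some member of $G$ agrees with both.

Suppose $T_j(u)$ contains at least $2b$ good objects. By $(*)$ and Lemma 5.2, $u\in Y$. These objects then belong to $S(u)$, so $u\in Y^*$. In other words,
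$$u\notin Y^*\ \Longrightarrow\ T_j(u)\text{ contains fewer than }2b\text{ good objects.} \tag{7}$$

Any two sets $S(u),S(u')$ are nested or disjoint. Otherwise three settled objects would witness that they cross. Some $p\in G$ holds the agreed signature on all three, and then $T_p(u)$ and $T_p(u')$ would cross.

It follows that if $z$ is in the cell of $u$ and $u'\in\mathrm{sig}(z)\cap Y^*$, then $S(u)\subseteq S(u')$. So all objects in a cell have the same set $\mathrm{sig}(z)\cap Y^*$. In the tree of $j$, the good objects in the cell therefore have the same lowest ancestor $a\in Y^*$. Each of them is either $a$ or lies in the subtree of a child of $a$ that is not in $Y^*$. By (7), a cell has at most $4b$ good objects.

Thus a cell that is not small has more bad objects than good ones. If some good object has no cell, then the root of $j$ is not in $Y^*$, and by (7) there are fewer than $2b$ good objects altogether. We conclude that $|X|\le2\beta+2b$. When $|X|>n^{5/6}\ge4b$, this gives
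$$|X|\le5280D/\alpha . \tag{8}$$

*Few pairs are missed.* Among the pairs $x\succ_j y$, at most $20D$ are contradicted by more than $1/10$ of $G$. Consider any other such pair. If $x\in Y$, the pair is in $U_j$. Otherwise $x$ is big for fewer than $\alpha n/10$ players. Then for at least $4/5$ of $G$, we have $x\succ_p y$ and $x$ is not big.

Suppose some $z\in\{x,y\}$ is in the small cell of $u$. Then $z\in T_p(u)$ for at least $9/10$ of $G$, and $u$ is big for at least $4/5$ of $G$. All these conditions hold together for at least half of $G$. For such a player, $T_p(x)$ and $T_p(u)$ intersect and the latter is larger, so $x,y\in T_p(u)$. As at least $\alpha n/2$ members of $N$ have this property, line 6 samples one of them for $x$ and one for $y$. Hence $x,y\in F(u)$, and the pair is in $U_j$.

In the remaining case, $x,y\in X$ and the pair is $G$-local. By Lemma 5.1 it is missed only if $y$ is exceptional, which requires $|X|>n^{5/6}$. An object has at most $h$ ancestors, so by (8) the number of such pairs is at most $5280hD/(\alpha\Lambda^3)\le D$. □

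**Theorem 5.4.** *In the height-$h$ model with $m=n$, for every $\alpha$ and $D$, w.h.p. every $(\alpha,D)$-popular taste can be reconstructed with at most $K_0D$ errors, where $K_0$ is an absolute constant. The probe complexity is $n^{2/3}(h\log n/\alpha)^{O(1)}$.*

**Proof.** For $D=0$ use Theorem 3.2. Otherwise run Algorithm $\mathcal{AH}$. W.h.p., every popular player $p$ is within distance $D$ of some leader $j$. Then $G(j)$ contains all players within distance $D$ of $p$, so $|G(j)|\ge\alpha n$. By Lemma 5.3, $U$ misses at most $22D$ of the comparable pairs of $p$.

In line 13, represent each $\{x,y\}\in U$ by two binary grades, indicating $x\succ y$ and $y\succ x$. One comparison reveals either grade, and distances at most double. Theorem 2.2 reconstructs these grades with $O(D)$ errors, using $\widetilde O(\lceil|U|/n\rceil)=\widetilde O(n^{2/3})$ probes. Each wrong answer inside $U$ is caused by a wrong grade. The remaining probes are bounded by Lemma 5.2. □

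**Corollary 5.5.** *Fix $\alpha\in(0,1]$ and an integer $K\ge K_0$. Let $m=n$ and $600K\lceil\log n\rceil\le h\le(\log n)^{O(1)}$. The optimal probe complexity of reconstruction with $KD$ errors is polylogarithmic for $D=0$. Its maximum over $D$ is $n^{2/3}$, up to polylogarithmic factors.*

## 6. The case of disjoint categories

Lemma 4.1 also limits what can be achieved in the categorized model of [6]. There a taste is a disjoint union of chains, and its *crude taste* is the partition of the objects into these chains.

**Theorem 6.1.** *Let $t\ge2^{11}$ and $m\ge16t\log t$. Suppose an algorithm finds the crude taste of each $(\alpha,0)$-popular player with probability at least $1/2$, whenever all tastes have $t$ categories. Then its probe complexity exceeds $mt/(128\lceil\alpha n\rceil)$.*

**Proof.** Give $\lceil\alpha n\rceil$ players the same chains, defined by a uniform labeling of all $m$ objects. Give the others a fixed taste with $t$ categories. A balanced labeling yields a valid instance. Each probe by one of the $\lceil\alpha n\rceil$ players is simulated by one equality query, and the other probes need none. The algorithm recovers $E$ from a balanced labeling with overall probability greater than $1/4$. Apply Lemma 4.1. □

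For $m=n$, Corollary 5.3 of [6] states the upper bound $O((1/\alpha+t)\log n+t^2)$. Take $t=\lceil\log^2n\rceil$ and $\alpha=\log^{-4}n$. That bound is then $O(\log^5n)$, whereas Theorem 6.1 gives $\Omega(\log^6n)$. So the corollary, and Theorem 5.2 of [6] from which it follows, cannot hold for all $\alpha$. Their proof omits a factor $1/\alpha$ from the size of the base case. Theorem 6.1 shows that a term of order $t/\alpha$ is necessary for every algorithm.

## 7. Conclusions and open problems

For shallow hierarchies, identical players can share the cost of learning almost perfectly. Players who are merely similar may gain only the cube root of their number. For $m=n$ and constant popularity, this is the exact worst case up to polylogarithmic factors.

Several questions remain. The lower bound applies to hierarchies of unrestricted height, but our upper bound is polynomial in the height, and we do not know whether deep hierarchies are harder. The two bounds also differ in their dependence on $\alpha$, and they are not known to match for each individual $D$. Finally, it would be interesting to replace the exhaustive search in Procedure Thin by a polynomial-time computation.

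## References

[1] R. Afshar, M.T. Goodrich, P. Matias, M.C. Osegueda, Reconstructing biological and digital phylogenetic trees in parallel, in: Proc. ESA, 2020. arXiv:2006.15259.

[2] N. Alon, B. Awerbuch, Y. Azar, B. Patt-Shamir, Tell me who I am: an interactive recommendation system, Theory Comput. Syst. 45 (2) (2009) 261–279.

[3] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, M.R. Tuttle, Collaborate with strangers to find own preferences, Theory Comput. Syst. 42 (1) (2008) 27–41.

[4] Y. Azar, A. Nisgav, B. Patt-Shamir, Recommender systems with non-binary grades, in: Proc. 23rd SPAA, 2011, pp. 245–252.

[5] M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale, Correlation clustering with adaptive similarity queries, in: Proc. NeurIPS, 2019.

[6] Y. Carmel, B. Patt-Shamir, Comparison-based interactive collaborative filtering, Theoret. Comput. Sci. 628 (2016) 40–49.

[7] C. Daskalakis, R.M. Karp, E. Mossel, S.J. Riesenfeld, E. Verbin, Sorting and selection in posets, SIAM J. Comput. 40 (3) (2011) 597–622.

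[8] P. Drineas, I. Kerenidis, P. Raghavan, Competitive recommendation systems, in: Proc. 34th STOC, 2002, pp. 82–90.

[9] D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis, Query-efficient correlation clustering, in: Proc. The Web Conference, 2020. arXiv:2002.11557.

[10] A. Nisgav, B. Patt-Shamir, Improved collaborative filtering, in: Proc. ISAAC, 2011, pp. 425–434.

[11] Z. Wang, J. Honorio, Reconstructing a bounded-degree directed tree using path queries, arXiv:1606.05183.
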